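\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{array}
\usepackage{tikz}
\newtheorem{prop}{Proposition}
\newcommand{\NE}{\mathrm{NE}}
\begin{document}

\title{\LARGE \bf
One-variable Approach to the Nash Equilibria of \\
a Two-miner Blockchain Mining Game
}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Whether it pays to mine in a proof-of-work blockchain depends on the reward and on who else is mining.
Toda, Kuze, and Ushio modeled this choice as a noncooperative game and found all its mixed Nash equilibria for two miners whose hash rates are linear in their costs.
We give a short proof of their classification, including all boundary cases.
After a change of coordinates, the two best-response conditions merge into one piecewise linear equation in one real unknown.
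The equilibria are read off from its five pieces, and hysteresis corresponds to the overlap of two intervals.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a proof-of-work blockchain such as Bitcoin~\cite{nakamoto}, the ledger is extended by \textit{miners}, who evaluate a hash function repeatedly until one of them obtains a valid block.
The winner receives a reward, but the search consumes energy.
A miner therefore has to decide whether to take part at all.

The chance of winning and the length of the search both depend on the other participants, so this decision is a game.
For two players with finitely many strategies, the Nash equilibria are commonly found by comparing best responses or by enumerating supports.
Degenerate games, which can have continua of equilibria, need additional care~\cite{stengel}.

Dimitri~\cite{contest} and Fiat et~al.~\cite{energy} studied how much computation miners supply in equilibrium.
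Toda, Kuze, and Ushio~\cite{toda} studied the binary choice between mining and staying out, and later gave an evolutionary model for identical miners~\cite{toda2}.
The main theorem of~\cite{toda}, its Proposition~1, lists the equilibria of two miners with linear hash rates for every reward.
Its proof, the only one we know of, distinguishes five forms of each miner's best response and three orderings of four thresholds.
It matches the best responses on nine ranges of the reward for the first ordering, and leaves the other two orderings to the same method.

In this paper, we prove the same theorem without matching best responses case by case.
We describe each miner's strategy by the reward at which the opponent breaks even, and write each best-response condition as a projection onto an interval.
In these coordinates the two projections have the same argument.
The equilibria thus correspond to the solutions of one scalar equation, which is valid for all three orderings and on all boundaries.

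The projection form of an equilibrium condition is classical~\cite{eaves,gps}.
So is the use of the projected point as the unknown, as in Robinson's normal map~\cite{robinson} and the structure theorem of Kohlberg and Mertens~\cite{km}.
The functions that give our coordinates appear in~\cite{toda} as indifference probabilities.
Our contribution is to use these functions as coordinates, which reduces two unknowns to one.
The proof does not rely on any cited result.

Section~\ref{sec:game} recalls the game.
Section~\ref{sec:two} states and proves the classification, and Section~\ref{sec:num} illustrates it with examples.

\section{Game Formulation}\label{sec:game}
\subsection{Participation as a game}
We use the two-miner game $G_2$ of~\cite{toda}.
Miner $k\in\{1,2\}$ either mines ($s_k=1$) or stays out ($s_k=0$).
Mining costs $c_k>0$ per unit time and yields $v_kc_k$ hash queries per unit time, where $v_k>0$.
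The difficulty is $D>0$ and the reward is $R\geq0$.
Throughout, $\ell$ denotes the opponent of $k$.

\subsection{The utility function}
Let $W=s_1v_1c_1+s_2v_2c_2$ be the total hash rate.
A miner who stays out has utility $0$.
If miner $k$ mines, then his/her utility is defined to be
\begin{equation}
  U_k(s)=\frac{v_kc_k}{W}\left(R-\frac{Dc_k}{W}\right). \label{eq:U}
\end{equation}
Put $p_v=v_2/v_1$, $p_c=c_2/c_1$, $d=D/v_1$, and $r=R/d$.
We number the miners so that $p_v\geq1$, and set
\begin{align*}
  a_1&=\frac{1}{p_v}, & b_1&=\frac{p_c}{1+p_vp_c},\\
  a_2&=1, & b_2&=\frac{1}{1+p_vp_c}.
\end{align*}
Then $0<b_k<a_k\leq1$.
By \eqref{eq:U}, mining gives miner $\ell$ the utility $d(r-a_k)$ if miner $k$ stays out, and $d(b_k/a_k)(r-b_k)$ if miner $k$ mines\footnote{Thus $a_k$ and $b_k$ are the break-even values of $r$ that the two pure strategies of miner $k$ impose on the opponent.}.

\subsection{Mixed strategies}
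We identify a mixed strategy of miner $k$ with the probability $x_k\in[0,1]$ of \textit{staying out}\footnote{This is $x_k^0$ in~\cite{toda}. The unit vectors $e_2^1$ and $e_2^2$ used there correspond to $x_k=1$ and $x_k=0$, respectively.}.
Hence nobody mines at $x=(1,1)$, and both mine at $x=(0,0)$.
The expected utility of miner $\ell$ is $d(1-x_\ell)\Delta_\ell(x_k)$, where
\begin{equation}
  \Delta_\ell(x_k)=x_k(r-a_k)+(1-x_k)\frac{b_k}{a_k}(r-b_k). \label{eq:gain}
\end{equation}
A profile is a Nash equilibrium if each miner's strategy maximizes his/her expected utility against that of the opponent.
We write $\NE(G_2)\subseteq[0,1]^2$ for the set of these profiles.

\section{The two-miners case}\label{sec:two}
On the interval $I_k=[b_k,a_k]$, define
\begin{equation}
  g_k(z)=\frac{b_k(z-b_k)}{(a_k-b_k)(a_k+b_k-z)}. \label{eq:g}
\end{equation}
These are the functions $g_1$ and $g_2$ of~\cite{toda}\footnote{To compare the formulas, put $q=p_vp_c$. Then $b_1/(a_1-b_1)=q$, $a_1+b_1=(2q+1)/(p_v(1+q))$, $b_2/(a_2-b_2)=1/q$, and $a_2+b_2=(2+q)/(1+q)$.}.
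We also put
\begin{equation*}
  a=a_1=\frac{1}{p_v},\qquad
  b=\max\{b_1,b_2\}=\frac{\max\{p_c,1\}}{1+p_vp_c}.
\end{equation*}
Since $b_1<a$, we have $b\leq a$ if and only if $b_2\leq a$, that is, $p_c\geq1-1/p_v$.

\begin{prop}[Toda, Kuze, and Ushio~\cite{toda}]\label{prop:nash}
Let $p_v\geq1$.
If $p_c>0$ and $p_c\geq1-1/p_v$, then
\begin{align}
  &\NE(G_2)=\nonumber\\
  &\begin{cases}
    \{(1,1)\} & \text{if } r<b,\\
    \{(1,1)\}\cup E_b & \text{if } r=b<a,\\
    \{(1,1),(0,0),(g_1(r),g_2(r))\} & \text{if } b<r<a,\\
    \{(0,0)\}\cup E_a & \text{if } r=a>b,\\
    \{(0,0)\} & \text{if } r>a,\\
    E_b\cup E_a & \text{if } r=a=b,
  \end{cases}\label{eq:NE1}
\end{align}
where $E_a=\{1\}\times[g_2(a),1]$ and
\begin{equation*}
  E_b=\begin{cases}
    \{0\}\times[0,g_2(b)] & \text{if } p_c\geq1,\\
    [0,g_1(b)]\times\{0\} & \text{if } p_c<1.
  \end{cases}
\end{equation*}
If $0<p_c<1-1/p_v$, then
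\begin{equation}
  \NE(G_2)=\begin{cases}
    \{(1,1)\} & \text{if } r<a,\\
    \{1\}\times[0,1] & \text{if } r=a,\\
    \{(1,0)\} & \text{if } a<r<b,\\
    [0,1]\times\{0\} & \text{if } r=b,\\
    \{(0,0)\} & \text{if } r>b.
  \end{cases}\label{eq:NE2}
\end{equation}
\end{prop}

Formula \eqref{eq:NE1} combines (11) and (12) of~\cite{toda}, and \eqref{eq:NE2} is (13) there.
At $r=a=b$, two lines of (12) in~\cite{toda} apply at once, and the equilibrium set is their union.
That paper records this in a footnote, and we include it as the last line of \eqref{eq:NE1}.

\begin{proof}
First, we change coordinates.
On $I_k$, the numerator of \eqref{eq:g} increases from $0$, the denominator is positive and decreasing, and $g_k(a_k)=1$.
So $g_k$ is a continuous increasing bijection from $I_k$ onto $[0,1]$, and we may write $x_k=g_k(y_k)$ with $y_k\in I_k$.
Then
\begin{equation*}
  1-x_k=\frac{a_k(a_k-y_k)}{(a_k-b_k)(a_k+b_k-y_k)},
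\end{equation*}
and substitution in \eqref{eq:gain} gives
\begin{equation}
  \Delta_\ell(x_k)=\frac{b_k}{a_k+b_k-y_k}\,(r-y_k). \label{eq:sign}
\end{equation}
The fraction is positive.
The best response of miner $\ell$ is therefore $y_\ell=a_\ell$ if $y_k>r$, it is $y_\ell=b_\ell$ if $y_k<r$, and it is any point of $I_\ell$ if $y_k=r$.
With $P_\ell(t)$ denoting the point of $I_\ell$ nearest to $t\in\mathbb{R}$, this says exactly that
\begin{equation}
  y_\ell=P_\ell(y_\ell+y_k-r). \label{eq:proj}
\end{equation}

Next, observe that the argument in \eqref{eq:proj} is the same for both miners.
Define
\begin{align*}
  F(t)&=P_1(t)+P_2(t)-t,\\
  \varphi(t)&=\bigl(g_1(P_1(t)),\,g_2(P_2(t))\bigr).
\end{align*}
If \eqref{eq:proj} holds for both miners, then $t=y_1+y_2-r$ satisfies $F(t)=r$ and $\varphi(t)=x$.
Conversely, if $F(t)=r$, then the points $y_k=P_k(t)$ satisfy $y_1+y_2-r=t$, so \eqref{eq:proj} holds for both miners.
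Therefore,
\begin{equation}
  \boxed{\NE(G_2)=\{\varphi(t)\mid t\in\mathbb{R},\ F(t)=r\}.} \label{eq:main}
\end{equation}

Finally, we evaluate $F$ and $\varphi$.
The endpoints of $I_1$ and $I_2$ are $t_1\leq t_2\leq t_3\leq1$, where
\begin{equation*}
  t_1=\min\{b_1,b_2\},\quad t_2=\min\{a,b\},\quad t_3=\max\{a,b\}.
\end{equation*}
They cut $\mathbb{R}$ into the five pieces of Table~\ref{tab:F}, of which the middle one is empty if $a=b$.
On each piece, $P_k(t)$ is one of $b_k$, $t$, and $a_k$, as listed in the second column.
The other columns follow by substitution, using $g_k(b_k)=0$ and $g_k(a_k)=1$.
Collecting the rows in which $F$ takes the value $r$ gives \eqref{eq:NE1} when $b\leq a$ and \eqref{eq:NE2} when $a<b$.
\end{proof}

\begin{table*}[t]
  \centering
  \caption{The five pieces of $F$ and the corresponding strategy profiles.}
  \label{tab:F}
  \setlength{\extrarowheight}{2pt}
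  \begin{tabular}{|c|c|c|c|c|}\hline
    Piece & $(P_1(t),P_2(t))$ & $F(t)$ & Range of $F$ & Profiles $\varphi(t)$ \\ \hline
    $t<t_1$ & $(b_1,b_2)$ & $b_1+b_2-t$ & $(b,\infty)$ & $(0,0)$ \\ \hline
    $t_1\leq t\leq t_2$ & $(b,t)$ if $p_c\geq1$; \ $(t,b)$ if $p_c<1$ & $b$ & $\{b\}$ &
      all of $E_b$ if $b\leq a$; \ all of $[0,1]\times\{0\}$ if $a<b$ \\ \hline
    $t_2<t<t_3$ & $(t,t)$ if $b<a$ & $t$ & $(b,a)$ & $(g_1(t),g_2(t))$ \\
      & $(a,b)$ if $a<b$ & $a+b-t$ & $(a,b)$ & $(1,0)$ \\ \hline
    $t_3\leq t\leq1$ & $(a,t)$ & $a$ & $\{a\}$ &
      all of $E_a$ if $b\leq a$; \ all of $\{1\}\times[0,1]$ if $a<b$ \\ \hline
    $t>1$ & $(a,1)$ & $a+1-t$ & $(-\infty,a)$ & $(1,1)$ \\ \hline
  \end{tabular}
\end{table*}

Equation \eqref{eq:main} also explains the hysteresis and the jumps found in~\cite{toda}.
Neither $F$ nor $\varphi$ depends on the reward, so changing the reward only moves a horizontal line across a fixed graph.
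Away from the four endpoints, the slope of $F$ is the number of intervals $I_k$ containing $t$, minus one.
Hence $F$ has a rising piece exactly when $I_1$ and $I_2$ overlap in more than a point.

In that case, the profiles $(1,1)$ and $(0,0)$ are both equilibria precisely for $r\in I_1\cap I_2=[b,a]$.
Miners who keep their profile as long as it is an equilibrium then remain idle until $r$ exceeds $a$.
Once both mine, they continue until $r$ falls below $b$.

\section{Numerical Examples}\label{sec:num}
Fig.~\ref{fig:F} shows $F$ for the three parameter pairs used as examples in~\cite{toda}, all with $p_v=2$.

\begin{figure}[tb]
  \centering
  \begin{tikzpicture}[x=1.65cm,y=2.6cm,font=\scriptsize]
    \begin{scope}
      \draw[->] (0,0)--(1.35,0) node[below] {$t$};
      \draw[->] (0,0)--(0,0.95) node[right] {$F$};
      \draw[thick] (0,0.692)--(0.308,0.385)--(0.385,0.385)--(0.5,0.5)--(1,0.5)--(1.25,0.25);
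      \draw[dashed] (0,0.462)--(1.3,0.462);
      \fill (0.231,0.462) circle (1.1pt);
      \fill (0.462,0.462) circle (1.1pt);
      \fill (1.038,0.462) circle (1.1pt);
      \node at (0.62,-0.13) {$p_c=0.8$};
    \end{scope}
    \begin{scope}[xshift=2.7cm]
      \draw[->] (0,0)--(1.35,0) node[below] {$t$};
      \draw[->] (0,0)--(0,0.95) node[right] {$F$};
      \draw[thick] (0,0.75)--(0.25,0.5)--(1,0.5)--(1.25,0.25);
      \node at (0.62,-0.13) {$p_c=0.5$};
    \end{scope}
    \begin{scope}[xshift=5.4cm]
      \draw[->] (0,0)--(1.35,0) node[below] {$t$};
      \draw[->] (0,0)--(0,0.95) node[right] {$F$};
      \draw[thick] (0,0.857)--(0.143,0.714)--(0.5,0.714)--(0.714,0.5)--(1,0.5)--(1.25,0.25);
      \node at (0.62,-0.13) {$p_c=0.2$};
    \end{scope}
  \end{tikzpicture}
  \caption{Graphs of $F$ on $[0,1.25]$ for $p_v=2$. The dashed line is the level $r=6/13$, and the dots mark its three equilibria.}
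  \label{fig:F}
\end{figure}

For $p_c=0.8$, the intervals $I_1=[4/13,1/2]$ and $I_2=[5/13,1]$ overlap.
At $r=6/13$, for instance, $F(t)=r$ has the solutions $t=3/13$, $6/13$, and $27/26$.
They give the equilibria $(0,0)$, $(32/45,5/96)$, and $(1,1)$.

For $p_c=0.5$, the intervals $I_1=[1/4,1/2]$ and $I_2=[1/2,1]$ touch.
The two flat pieces merge at height $1/2$, which is the last line of \eqref{eq:NE1}.

For $p_c=0.2$, the intervals $I_1=[1/7,1/2]$ and $I_2=[5/7,1]$ are disjoint, and $F$ is nonincreasing.
For $r$ in the gap between them, miner~2 mines alone.

\section{Conclusion}\label{sec:conclusion}
For two miners with linear hash rates, we showed that the Nash equilibria of the participation game correspond to the solutions of $P_1(t)+P_2(t)-t=R/d$.
The full classification of Toda, Kuze, and Ushio follows by evaluating the left-hand side on five intervals.
The reduction uses the fact that each miner has a single opponent, and we leave open whether it has a counterpart for three or more miners.

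\end{document}
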